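# Far-Sighted Knowledge-Seeking Agents Can Stop Exploring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The agent KL-KSA of Orseau, Lattimore and Hutter maximises discounted expected information gain. We determine when it learns to predict the actions it does not take. For power discounting, and whenever the horizon tends to infinity, the known guarantee is satisfied by every policy. We give a necessary and sufficient condition on the prior weights and the (non-increasing, summable) discount for a non-trivial guarantee to hold in all countable classes. For power discounting the condition is finite entropy. We then construct a counterexample for the class of all computable environments with Solomonoff's prior $2^{-K}$. Given a power discount, a computable policy, a noise level and $\varepsilon>0$, there is a universal machine for which KL-KSA follows that policy forever, with probability at least $1-\varepsilon$, in every environment where the policy observes that much noise. The noise is necessary, and $\varepsilon$ cannot be zero. Environments are proper measures throughout.

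**Keywords:** Universal artificial intelligence; exploration; information gain; discounting; Solomonoff's prior.

## 1 Introduction

A scientist should eventually try any experiment that is always available and whose outcome is unknown. Bayesian reward maximisers need not do so [Ors13]. Leike and Hutter [LH15a] showed that a *dogmatic* universal prior holds AIXI to a given computable policy for as long as its expected reward stays above a threshold. They point to knowledge-seeking exploration as a remedy.

The support for this remedy is Theorem 7 of Orseau, Lattimore and Hutter [OLH13], which states that KL-KSA learns to predict the consequences of all policies. They list the agent with summable discounting as one that does not stop exploring, even if the prior has infinite entropy. They also remark that its data eventually suffice to compute a near-optimal policy for rewards. Information gain has since driven exploration in BayesExp [Lat13] and Inq [CCH19]. The latter uses the prior $2^{-(1+\eta)K}$, whose finite entropy is presented as an aid to the analysis.

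We show that for far-sighted agents finite entropy is essential. The error in [OLH13, Thm. 7] is divided by a factor at least as large as the horizon, so it vanishes for every policy once the horizon tends to infinity. We characterise the priors and discounts for which the undivided error vanishes in every class. Our main result is that the failure occurs for Solomonoff's prior itself. With discount $t^{-2}$ and a suitable universal machine, KL-KSA with high probability never tries the second arm of a bandit whose first arm is a fair coin.

From [LH15a] we borrow the idea of hypotheses that punish any departure from a policy. There, one heavy hypothesis can promise reward forever. Here, any finite set of hypotheses offers only finitely much information, so the incentive must come from the tail of the prior. Heavy tails are known to make unbounded utilities diverge [dB09], including undiscounted information gain [OLH13, Prop. 12]. Our values are finite, and we must compare them at all times simultaneously. The difficulty is that a lucky run of observations can reshape the tail of the posterior. We prove that, with high probability, the tail keeps predicting a constant rate of entropy.

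Viteri et al. [VGB26] give other failures of intrinsic rewards. Their criterion concerns simulating experiments from the initial history, uniformly over environments. Ours is the criterion of [OLH13], namely prediction from the current history in a fixed environment.

After fixing notation (Section 2) we characterise off-policy learning (Section 3) and construct the dogmatic prior (Section 4). We then give examples, show the limits of the construction (Section 5) and conclude (Section 6).

## 2 Notation

**Sequences.** The action set $\mathcal A$ and observation set $\mathcal O$ are finite and contain $0$ and $1$. Logarithms are in base 2 and $b:=\log|\mathcal O|$. We write $x\sqsubseteq z$ if $x$ is a prefix of $z$. Entropy is denoted $\mathrm{Ent}$, and the binary entropy function $\mathrm{Ent}_2$.

**Environments and policies.** An environment $\nu$ assigns a probability distribution $\nu(\cdot|ha)$ on $\mathcal O$ to every history $h$ and action $a$. Policies are deterministic. We write $\nu(h)$ for the probability of the observations in $h$ given its actions. The law of the next $n$ observations when $\pi$ is run from $h$ is $P^\pi_{\nu,n}(\cdot|h)$.

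**Bayesian mixture.** For a countable class with weights $w_\nu>0$ of sum at most one, let $\xi(h):=\sum_\nu w_\nu\nu(h)$ and $w_\nu(h):=w_\nu\nu(h)/\xi(h)$. Put $P^\pi_{\xi,n}(\cdot|h):=\sum_\nu w_\nu(h)P^\pi_{\nu,n}(\cdot|h)$ and

$$\mathrm{KL}^\pi_n(\nu|h):=\mathrm{KL}\big(P^\pi_{\nu,n}(\cdot|h)\,\|\,P^\pi_{\xi,n}(\cdot|h)\big),\qquad I^\pi_n(h):=\sum_\nu w_\nu(h)\,\mathrm{KL}^\pi_n(\nu|h).$$

Thus $I_n^\pi(h)$ is the expected information gain in the next $n$ steps. By the chain rule both quantities are non-decreasing in $n$. Also $I^\pi_n\le nb$ and $\mathrm{KL}^\pi_n(\nu|h)\le\log(1/w_\nu(h))$. Rescaling $w$ changes neither quantity.

**Discounting.** A discount $\gamma$ is always positive, non-increasing and summable, with $\Gamma_t:=\sum_{k\ge t}\gamma_k$. Let $N_t\ge1$ be a random integer with $\Pr(N_t\ge n)=\gamma_{t+n}/\gamma_{t+1}$, and write $\mathbb E_N$ for expectation over it. The *horizon* and *half-life* are

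$$H_t:=\mathbb E_NN_t=\Gamma_{t+1}/\gamma_{t+1},\qquad L_t:=\max\{n:\gamma_{t+n}\ge\gamma_{t+1}/2\}.$$

Both are constant for geometric discounts and grow linearly for power discounts $t^{-\beta}$, $\beta>1$.

**The agent.** For $h$ of length $t$ define

$$V^\pi(h):=\mathbb E_NI^\pi_{N_t}(h),\qquad \Delta_\mu(h):=\sup_\pi\mathbb E_N\mathrm{KL}^\pi_{N_t}(\mu|h).$$

Summation by parts shows that $\gamma_{t+1}V^\pi(h)$ is the discounted information gain of [OLH13, Def. 1]. KL-KSA is any policy $\pi^*$ that maximises $V^\pi$ at the empty history. Such a policy exists [OLH13, Thm. 2]. It also maximises $V^\pi(h)$ at every $h$ that it reaches with $\xi(h)>0$, since otherwise it could be improved after $h$.

We call $\Delta_\mu$ the *off-policy error*. It bounds the one-step KL error of every action.

## 3 Off-Policy Prediction

**Normalisation.** For the KL divergence, [OLH13, Thm. 7] states that $(\gamma_{t+1}/\Gamma_t)\,\mathbb E^{\pi^*}_\mu\Delta_\mu(h_{1:t})\to0$. The factor in front is constant for geometric discounts. In general it is at most $1/H_t$.

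**Proposition 1.** *Every policy $\pi$ and every $\mu$ in the class satisfy $\mathbb E^\pi_\mu\Delta_\mu(h_{1:t})\le\log(1/w_\mu)$. If $H_t\to\infty$, the conclusion of [OLH13, Thm. 7] therefore holds for every policy.*

*Proof.* We have $\Delta_\mu(h)\le\log(1/w_\mu)+\log(\xi(h)/\mu(h))$. By Jensen's inequality the last term has non-positive expectation. ∎

**Learning.** The right question is whether $\Delta_\mu$ itself vanishes. For positive weights $w_1,w_2,\dots$ of sum one, let

$$W_J:=\sum_{i>J}w_i,\qquad T_t(J):=\sum_{i>J}w_i\,\mathbb E_N\min\Big\{\log\frac1{w_i},\,N_t\Big\}.$$

The answer is governed by the condition

$$\lim_{J\to\infty}\ \sup_t\,T_t(J)=0.\tag{U}$$

**Theorem 2 (Exact condition for off-policy learning).**

*(i) If (U) holds, then $\mathbb E^{\pi^*}_\mu\Delta_\mu(h_{1:t})\to0$ for every class $\{\nu_1,\nu_2,\dots\}$ with these weights and every $\mu$ in it.*

*(ii) If (U) fails, then for every $\varepsilon>0$ there are a class of deterministic environments with these weights and a member $\mu$ with the following property. At infinitely many times in the run of $\pi^*$ in $\mu$, action 1 would yield observation 1, but $\xi$ gives this probability at most $\varepsilon$.*

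*Proof of (i).* Let $d_{i,s}$ be the expected one-step KL error at step $s$ when $\pi^*$ runs in $\nu_i$. The chain rule gives $\sum_sd_{i,s}\le\log(1/w_i)$. We have

$$w_\mu\mathbb E^{\pi^*}_\mu\Delta_\mu(h_{1:t})\overset{(a)}=\mathbb E^{\pi^*}_\xi\big[w_\mu(h_{1:t})\Delta_\mu(h_{1:t})\big]\overset{(b)}\le\mathbb E^{\pi^*}_\xi V^{\pi^*}(h_{1:t})\overset{(c)}=\mathbb E_N\sum_iw_i\sum_{s=t+1}^{t+N_t}d_{i,s},$$

where (a) is Bayes' rule, (b) uses the optimality of $\pi^*$ and the non-negativity of KL, and (c) is the chain rule. Fix $J$ with $W_J\le1/e$. The terms with $i\le J$ tend to zero as $t\to\infty$.

For the other terms, condition on $N_t=n$ and let $S:=\{i>J:\log(1/w_i)>n\}$. An index $i>J$ outside $S$ contributes at most $w_i\log(1/w_i)$. Let $W(h)$ be the posterior weight of $S$, and $P_S$ the prediction of the normalised mixture over $S$. Since $P^{\pi^*}_{\xi,n}\ge W(h)P_S$,

$$\sum_{i\in S}w_i(h)\mathrm{KL}^{\pi^*}_n(\nu_i|h)\le W(h)\sum_yP_S(y)\log\frac1{W(h)P_S(y)}\le W(h)\log\frac1{W(h)}+W(h)nb.$$

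The $\xi$-expectation of $W(h)$ is $\sum_{i\in S}w_i\le W_J$. By concavity, the indices $i>J$ together contribute at most $W_J\log(1/W_J)+b\,T_t(J)$ after averaging over $N_t$. Let $t\to\infty$ and then $J\to\infty$.

*Proof of (ii).* There is $c>0$ with $\sup_tT_t(J)>c$ for all $J$. For fixed $t$ we have $T_t(J)\le W_JH_t\to0$. Since $T_t(J)$ decreases in $J$, each $J$ admits arbitrarily large $t$ with $T_t(J)>c$. Choose $J_0\ge2$ with

$$w_{J_0}/w_1\le\min\{\varepsilon,\tfrac12\},\qquad\mathrm{Ent}_2(w_{J_0}/w_1)<c/2,\qquad W_{J_0}\log(2/w_1)\le c/2.$$

For $j=1,2,\dots$ choose a time $t_j$ and a block $D_j=\{J_{j-1}+1,\dots,J_j\}$ such that

$$\sum_{i\in D_j}w_i\,\mathbb E_N\min\{\log(1/w_i),N_{t_j}\}>c.$$

Then choose distinct non-zero infinite binary sequences $y^i$, $i\in D_j$, as specified below. We take $t_1\ge J_0$, and $t_{j+1}$ so large that each $y^i$ with $i\in D_j$ has a 1 among its first $t_{j+1}-t_j$ symbols. Actions and observations are binary, and all environments print 0 except as follows.

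- For $1<i<J_0$, environment $\nu_i$ prints 1 at step $i$.
- The environment $\mu:=\nu_{J_0}$ prints 1 at any step $t_j+1$ whose action is 1.
- For $i\in D_j$, environment $\nu_i$ prints $y^i$ from step $t_j+1$ on, provided the actions at steps $t_1+1,\dots,t_j+1$ are all 0.

Let $h$ have length $t_j$, only zero observations, and action 0 at steps $t_1+1,\dots,t_{j-1}+1$. The surviving environments are $\nu_1$, $\mu$ and the blocks from $D_j$ on, and $w_1\le\xi(h)\le1$. After action 1 only $\mu$ differs from $\nu_1$. Any policy that takes this action therefore has value at most $\mathrm{Ent}_2(w_\mu(h))<c/2$.

Now consider always taking action 0. For $i\in D_j$, a surviving environment outside $D_j$ can print $y^i_{1:n}$ next only if this string is $0^n$. Hence $\xi$ gives that string conditional probability at most $Z_{i,n}/w_1$, where

$$Z_{i,n}:=\sum_{k\in D_j}w_k[\![y^k_{1:n}=y^i_{1:n}]\!]+\Big(1-\sum_{k\in D_j}w_k\Big)[\![y^i_{1:n}=0^n]\!].$$

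As $w_i(h)\ge w_i$, the value is at least $\sum_{i\in D_j}w_i\mathbb E_N\log(w_1/Z_{i,N_{t_j}})$. This bound depends only on the sequences of block $j$.

Draw those sequences by independent fair coin flips. Then $Z_{i,n}$ has mean at most $w_i+2^{-n}$. By Jensen's inequality the bound has mean greater than $c-W_{J_0}\log(2/w_1)\ge c/2$. Fix distinct non-zero sequences for which it exceeds $c/2$.

By induction, $\pi^*$ takes action 0 at every step $t_j+1$ of its run in $\mu$. At those steps $\xi$ predicts that action 1 yields 1 with probability $w_\mu(h)\le\varepsilon$. ∎

**Corollary 3.** *Condition (U) holds if $\mathrm{Ent}(w)<\infty$ or $\sup_tH_t<\infty$. If $\sup_tL_t=\infty$, then (U) is equivalent to $\mathrm{Ent}(w)<\infty$.*

*Proof.* Bound the minimum in $T_t(J)$ by either of its arguments. For the converse use $T_t(J)\ge\frac12\sum_{i>J}w_i\min\{\log(1/w_i),L_t\}$. ∎

## 4 A Dogmatic Universal Prior

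The class in Theorem 2(ii) is tailored to the prior. We now turn to the class $\mathcal M_C$ of all computable environments, which contains every computable reason to explore as well.

An index of $\nu$ is a program that approximates $\nu(o|ha)$ to any precision. For a universal prefix machine $U$, let $K_U(\nu)$ be the length of a shortest $U$-program that outputs an index of $\nu$. Solomonoff's prior is $2^{-K_U(\nu)}$. Outputs are identified computably with strings in $\mathcal O^*$.

**Definition 4.** *An environment $\mu$ is $\kappa$-noisy along $\pi_0$ if $P^{\pi_0}_{\mu,n}(y|h)\le2^{1-\kappa n}$ for all $n$, all $y\in\mathcal O^n$ and all $h$ consistent with $\pi_0$.*

**Theorem 5 (Dogmatic prior).** *Let $\pi_0$ be a computable policy, $\kappa\in(0,1]$ and $\varepsilon>0$. Let $g$ be a computable, non-decreasing, unbounded function with positive integer values.*

*(i) If $g(t)/\log t\to\infty$, there is a universal machine $U'$ with the following property. For every discount with $L_t\ge g(t)$ for all $t$, KL-KSA with class $\mathcal M_C$ and prior $2^{-K_{U'}}$ follows $\pi_0$ forever with probability at least $1-\varepsilon$ in every environment, computable or not, that is $\kappa$-noisy along $\pi_0$.*

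*(ii) However slowly $g$ grows, for each computable $\mu$ that is $\kappa$-noisy along $\pi_0$ there is a universal machine for which the same conclusion holds in $\mu$.*

**The machine.** Fix any universal $U$, and write $u_\nu:=2^{-K_U(\nu)}$ and $\mathbf m(z):=2^{-K_U(z)}$. We use the coding theorem [LV08, Sec. 4.3]: every lower semicomputable $f:\mathcal O^*\to[0,\infty)$ with finite sum satisfies $f\le C\mathbf m$ for some constant $C$.

For $z\in\mathcal O^*$, let $\rho_z$ be the environment that prints $z10^\infty$ while the actions agree with $\pi_0$, and prints zeros from the first departure on. These environments are distinct. For an integer $B\ge1$, define the universal machine

$$U_B(0p):=\text{an index of }\rho_{U(p)},\qquad U_B(1^Bp):=U(p).$$

With $\theta:=2^{-B}$, its prior $w$ satisfies

$$w_{\rho_z}\ge\tfrac12\mathbf m(z),\qquad w_\nu\le\theta u_\nu+\sum_z\mathbf m(z)[\![\nu=\rho_z]\!].\tag1$$

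For $x\in\mathcal O^t$, let $h_x$ be the history with observations $x$ and actions chosen by $\pi_0$. Abbreviate $\nu(x):=\nu(h_x)$ and $M(x):=\sum_\nu u_\nu\nu(x)$. The central objects are

$$Q_\ell(x):=\sum_{z\sqsupseteq x,\ |z|\ge\ell}\mathbf m(z),\qquad p_{x,n}(y):=\frac{Q_{t+n}(xy)}{Q_{t+n}(x)}\quad(y\in\mathcal O^n).$$

The distribution $p_{x,n}$ is the prediction of those $\rho_z$ whose stored string lasts for another $n$ steps. We call $x$ *$c$-flat* if $\mathrm{Ent}(p_{x,n})\ge cn$ for all $n\ge g(t)$.

We first show that the agent obeys $\pi_0$ at flat strings, and then that noise produces flat strings. The constants $C_1,C_2,C_3$ below do not depend on $B$.

**Obedience.** The first lemma says that long stored strings outweigh, up to a constant, all complex environments.

**Lemma 6.** *There is $C_1$ such that for all $x\in\mathcal O^t$ and $n\ge g(t)$, with $k:=\lceil\sqrt n\rceil$,*

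$$\frac{M(x)}k+\sum_{\nu:K_U(\nu)\ge k}u_\nu\nu(x)\le C_1Q_{t+n}(x).$$

*Proof.* The function $\lambda(j):=j^2+\max(\{0\}\cup\{s:g(s)\le j^2\})$ is computable, and $\lambda(j)\ge t+n$ whenever $j\ge k$.

For each program $p$ and each $j\ge1$, treat $U(p)$ as an index of an environment $\nu$. Try to compute rationals $f_{p,j}(z)\in[\nu(z),\nu(z)+|\mathcal O|^{-\lambda(j)}]$ for all $z\in\mathcal O^{\lambda(j)}$. Keep this table if all computations halt with non-negative values of sum at most 2. Otherwise, and at all other lengths, set $f_{p,j}=0$. The table of a true index is always kept. The function

$$f(z):=\sum_{p,j}2^{-|p|}\Big(\frac1{j(j+1)}+[\![j=|p|]\!]\Big)f_{p,j}(z)$$

is lower semicomputable with sum at most 4, so $f\le C_1\mathbf m$.

Sum this inequality over $z\sqsupseteq x$ with $|z|\ge t+n$. On the left retain only $j\ge k$ and one shortest program for each $\nu$. Since $\nu$ is a proper measure, each retained table sums to at least $\nu(x)$. Finally, $\sum_{j\ge k}1/(j(j+1))=1/k$. ∎

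**Lemma 7.** *For each $c>0$ there is $B$ such that the following holds for the prior of $U_B$. If $x\in\mathcal O^t$ is $c$-flat, $n\ge g(t)$ and $\pi(h_x)\ne\pi_0(h_x)$, then*

$$I^\pi_n(h_x)\le\tfrac14I^{\pi_0}_n(h_x)\quad\text{and}\quad I^{\pi_0}_n(h_x)>0.$$

*Proof.* Write $h:=h_x$, $Q:=Q_{t+n}(x)$ and $k:=\lceil\sqrt n\rceil$. Apply Lemma 14(ii) of the Appendix to the $\rho_z$ with $z\sqsupseteq x$ and $|z|\ge t+n$. By (1),

$$\xi(h)I^{\pi_0}_n(h)\ge\tfrac12Q\,\mathrm{Ent}(p_{x,n})\ge\tfrac12cnQ.\tag2$$

Under $\pi$, every $\rho_z$ prints $0^n$. Write $P_\nu:=P^\pi_{\nu,n}(\cdot|h)$ and define the sub-probability

$$P'(y):=(1-\theta)[\![y=0^n]\!]+\frac\theta2\sum_\nu u_\nu P_\nu(y)+\frac\theta2|\mathcal O|^{-n}.$$

Then $\mathrm{KL}(P_{\rho_z}\|P')\le-\log(1-\theta)\le2\theta$. For every $\nu$ we also have $\mathrm{KL}(P_\nu\|P')\le B+1+\min\{K_U(\nu),nb\}$. An index of $\rho_z$ is computable from $z$, so $\mathbf m(z)\le C_2u_{\rho_z}$ for some $C_2$. Therefore

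$$\begin{aligned}
\xi(h)I^\pi_n(h)&\overset{(a)}\le2\theta\sum_z\mathbf m(z)\rho_z(x)+\theta\sum_\nu u_\nu\nu(x)\big(B+1+\min\{K_U(\nu),nb\}\big)\\
&\overset{(b)}\le\theta\Big[(2C_2+B+1+k)M(x)+nb\sum_{K_U(\nu)\ge k}u_\nu\nu(x)\Big]\\
&\overset{(c)}\le2^{-B}C_1(8C_2+4B+8+b)\,nQ,
\end{aligned}$$

where (a) uses Lemma 14(i) and (1), (b) splits the sum at complexity $k$, and (c) uses Lemma 6 and $k^2\le4n$. For large $B$ the coefficient of $nQ$ is at most $c/8$. Compare with (2). ∎

**Flatness.** Since $\mathbf m$ is lower semicomputable, there is a computable list of *entries* $(z_i,q_i)$, with positive rational $q_i$, such that $\mathbf m(z)=\sum_{i:z_i=z}q_i$. Let

$$Q^i_\ell(v):=\sum\{q_j:j\le i,\ v\sqsubseteq z_j,\ |z_j|\ge\ell\}.$$

These are partial sums of $Q_\ell(v)$, which gives the following fact for every $a\ge0$:

$$\text{the entries }i\text{ counted in }Q_\ell(v)\text{ that satisfy }Q^i_\ell(v)\le a\text{ have total weight at most }a.\tag3$$

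A *cut* is a pair $(i,s)$ with $s\le|z_i|$. It spreads weight $q_i$ uniformly over the strings of length $|z_i|$ that share their first $s$ symbols with $z_i$. The plan is to cut entries where they become too predictable. By universality, $\mathbf m$ already dominates the result.

**Lemma 8.** *Let $\mathcal C$ be a computably enumerable set of cuts with $\sum_{(i,s)\in\mathcal C}q_i<\infty$. There is $C_3\ge1$ with the following property. For $x\in\mathcal O^t$, $n\ge2$ and $r:=\lfloor n/2\rfloor$, let*

$$F:=\{i:x\sqsubseteq z_i,\ |z_i|\ge t+n\},\qquad G:=\{i\in F:(i,s)\in\mathcal C\text{ for some }t\le s\le t+r\}.$$

*Suppose that for every $y\in\mathcal O^r$, the entries $i\in F\setminus G$ with $xy\sqsubseteq z_i$ have total weight at most $\delta Q_{t+n}(x)$. Then*

$$\mathrm{Ent}(p_{x,n})\ge-C_3^{-1}\log(\delta+2^{-n/2}).$$

*Proof.* Add to $\mathbf m$ the weights spread by all cuts in $\mathcal C$. The result is lower semicomputable and summable, hence at most $C_3\mathbf m$.

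Now replace each entry in $G$ by one of its cuts with $t\le s\le t+r$, and keep the entries in $F\setminus G$. This places total weight $Q_{t+n}(x)$ on extensions of $x$ of length at least $t+n$. Let $p'$ be the resulting distribution of the $n$ symbols after $x$. Then $p'\le C_3p_{x,n}$, so concavity of entropy gives $\mathrm{Ent}(p_{x,n})\ge\mathrm{Ent}(p')/C_3$.

The last $n-r$ of these symbols are uniform for every cut entry. Hence $p'(y)\le\delta+2^{-n/2}$ for all $y\in\mathcal O^n$. ∎

**Lemma 9.** *In either case of Theorem 5 there is $c>0$ such that, when $\pi_0$ runs in $\mu$, all prefixes of the observation sequence $\omega$ are $c$-flat with probability at least $1-\varepsilon$. In case (i), one $c$ serves all $\mu$ that are $\kappa$-noisy along $\pi_0$.*

*Proof.* We may take $\kappa$ and $\varepsilon$ rational. Only finitely many pairs $(x,n)$ have $g(|x|)\le n<n_0$, for any fixed $n_0$. For each of them $p_{x,n}$ has full support and hence positive entropy. It therefore suffices to prove a linear lower bound on the entropy for $n\ge\max\{g(|x|),n_0\}$, with $n_0$ a constant. Throughout, $r:=\lfloor n/2\rfloor$.

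*Case (i): tests.* Put $\delta_n:=2^{-\lceil\kappa n/8\rceil}$. A *test* is a pair $(t,n)$ with $n\ge\max\{g(t),n_1\}$, where $n_1\ge2$ is chosen shortly. The sequence $\omega$ *fails* the test if

$$Q_{t+n}(\omega_{1:t+r})>\delta_n^2\,Q_{t+n}(\omega_{1:t}).$$

Given $\omega_{1:t}$, at most $\delta_n^{-2}$ values of the next $r$ symbols cause failure. The failure probability is thus at most $\delta_n^{-2}2^{1-\kappa r}\le16\cdot2^{-\kappa n/4}$.

Since $g(t)/\log t\to\infty$, there are $2^{o(n)}$ tests with a given $n$. We can therefore choose $n_1$, independently of $\mu$, so that $\omega$ passes all tests with probability at least $1-\varepsilon$. The sum of $\delta_n$ over all tests is also finite.

*Case (i): cuts.* Failure of a test is not computably enumerable, because both sides of its inequality grow as entries are listed. We let each entry run the test on the list up to itself, and then correct for later growth.

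Let $|z_i|\ge t+n$, and let $v$ and $v'$ be the prefixes of $z_i$ of lengths $t$ and $t+r$. The test $(t,n)$ puts a *flag* on entry $i$ at *position* $t+r$ if

$$Q^i_{t+n}(v')>\delta_nQ^i_{t+n}(v).$$

This flag is *stale* if

$$Q^i_{t+n}(v)<\delta_nQ_{t+n}(v).$$

The flags of an entry form a finite set computable from $i$, and staleness is computably enumerable. Order the flags of each entry by position, breaking ties lexicographically in $(t,n)$. Let $\mathcal C$ contain $(i,s)$ whenever $s$ is the position of the first flag of $i$, or of a flag whose predecessor is stale.

The set $\mathcal C$ is computably enumerable. Each entry has at most one more cut than it has stale flags. By (3),

$$\sum_{(i,s)\in\mathcal C}q_i\le1+\sum_{\text{tests }(t,n)}\ \sum_{v\in\mathcal O^t}\delta_nQ_{t+n}(v)\le1+\sum_{\text{tests }(t,n)}\delta_n<\infty.$$

*Case (i): entropy.* If a flag is not stale, its two defining inequalities give

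$$Q_{t+n}(v')\ge Q^i_{t+n}(v')>\delta_nQ^i_{t+n}(v)\ge\delta_n^2Q_{t+n}(v).$$

Every sequence that extends $v'$ then fails the test which placed the flag.

Now let $\omega$ pass all tests. Fix a test $(t,n)$, put $x:=\omega_{1:t}$, and take $F,G$ as in Lemma 8. For $i\in F$, all flags at positions at most $t$ are stale. So the first flag of $i$ beyond position $t$, if there is one, yields a cut. In particular, every entry of $F$ flagged by $(t,n)$ lies in $G$.

Each $i\in F\setminus G$ with $xy\sqsubseteq z_i$ and $|y|=r$ therefore has $Q^i_{t+n}(xy)\le\delta_nQ_{t+n}(x)$. By (3), Lemma 8 applies with $\delta=\delta_n$. It gives $\mathrm{Ent}(p_{x,n})\ge(\kappa n/8-1)/C_3$.

*Case (ii).* The shortest strings $v$ with $Q_0(v)>\mu(v)/\varepsilon$ form a prefix-free set, so their $Q_0$-values sum to at most one. With probability at least $1-\varepsilon$, every prefix $v$ of $\omega$ thus has $Q_0(v)\le\mu(v)/\varepsilon$. (This is Ville's inequality.) Fix such an $\omega$.

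For each $i$ and $v\sqsubseteq z_i$, at least one of the semi-decidable statements

$$Q_0^i(v)>\mu(v)/\varepsilon,\qquad Q^i_0(v)<2\mu(v)/\varepsilon$$

is true. Check both in parallel, and call $v$ *heavy* for $i$ if the left one is confirmed first. Let $\mathcal C$ cut each entry at its shortest heavy prefix, if it has one. The total weight of these cuts is at most one.

No prefix of $\omega$ is heavy for any entry. Let $x:=\omega_{1:t}$ and $n\ge\max\{g(t),2\}$. If $i\in F\setminus G$ and $xy\sqsubseteq z_i$ with $|y|=r$, then $xy$ is not heavy for $i$. By (3), these entries have total weight at most

$$\frac{2\mu(xy)}\varepsilon\overset{(a)}\le\frac{4\cdot2^{-\kappa r}}\varepsilon\,\mu(x)\overset{(b)}\le\frac{4C_1\lceil\sqrt n\rceil2^{-\kappa r}}{\varepsilon u_\mu}\,Q_{t+n}(x),$$

where (a) is the noise assumption and (b) follows from $u_\mu\mu(x)\le M(x)$ and Lemma 6. Lemma 8 now gives $\mathrm{Ent}(p_{x,n})\ge(\kappa n/2-O(\log n))/C_3$. ∎

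*Proof of Theorem 5.* Take $c$ from Lemma 9, then $B$ from Lemma 7, and let $U':=U_B$. Suppose $x\in\mathcal O^t$ is $c$-flat and $\pi$ departs from $\pi_0$ at $h:=h_x$. Then

$$V^\pi(h)\overset{(a)}\le\mathbb E_N\big[I^\pi_{N_t}(h)\,\big|\,N_t\ge g(t)\big]\overset{(b)}\le2\,\mathbb E_N\big[I^\pi_{N_t}(h)[\![N_t\ge g(t)]\!]\big]\overset{(c)}\le\tfrac12V^{\pi_0}(h)<V^{\pi_0}(h),$$

where (a) holds because $I_n^\pi$ is non-decreasing in $n$, (b) because $L_t\ge g(t)$, and (c) by Lemma 7. Hence $\pi^*(h)=\pi_0(h)$ whenever $\pi^*$ reaches $h$. By induction, $\pi^*$ follows $\pi_0$ along every sequence whose prefixes are all $c$-flat. Lemma 9 completes the proof. ∎

Lemma 7 treats each $n$ separately. The theorem therefore also covers a moving-horizon agent that at time $t$ maximises $I^\pi_{n(t)}$ for some $n(t)\ge g(t)$. Moving horizons are used for knowledge seeking in [LH15b].

## 5 Examples and Limits

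**Bandits.** Let $\mathcal A=\mathcal O=\{0,1\}$ and $\gamma_t=t^{-2}$, so that $L_t\ge g(t):=\max\{1,\lfloor t/3\rfloor\}$. Take the machine of Theorem 5(i) for $\pi_0\equiv0$ and $\kappa=1/2$. In every two-armed bandit whose arm 0 is Bernoulli with mean in $[1/3,2/3]$, KL-KSA never pulls arm 1, with probability at least $1-\varepsilon$. Other power discounts only require a different linear $g$.

**Rewards.** Keep this machine and discount. For $j\in\{0,1\}$, let $\mu^j$ print fair coin flips until action 1 is first used, and print $j$ from that step on. Read observations as rewards. The *regret* of a policy from $h_{1:t}$ is its loss of expected discounted reward against the optimum, divided by $\Gamma_{t+1}$.

**Corollary 10.** *At every time $t$, the expected off-policy errors of KL-KSA in $\mu^0$ and $\mu^1$ sum to at least $2(1-\varepsilon)$. For any rule that selects a reward-seeking policy from $h_{1:t}$, the expected regrets in $\mu^0$ and $\mu^1$ sum to at least $(1-\varepsilon)/2$.*

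*Proof.* The histories $h$ of length $t$ without action 1 have the same probabilities in both environments, with total at least $1-\varepsilon$. At such an $h$, let $p:=\xi(1|h1)$. Then $\Delta_{\mu^0}(h)+\Delta_{\mu^1}(h)\ge-\log(1-p)-\log p\ge2$.

For a policy started at $h$, let $\phi$ be the expected share of $\Gamma_{t+1}$ that falls on or after its first use of action 1. This share is the same in both environments. The two regrets are $\phi/2$ and $(1-\phi)/2$. ∎

In particular, the policy maximising Bayes-expected reward fails to approach optimality in at least one of the two environments. The remark to the contrary before [OLH13, Thm. 7] does not hold for this prior and discount.

**The horizon and the prior.** Both must be of the kind used in Theorem 5.

**Proposition 11.** *Suppose a prior on $\mathcal M_C$ gives $\mathbb E^{\pi^*}_\nu\Delta_\nu(h_{1:t})\to0$ for all $\nu\in\mathcal M_C$. Then in every computable $\mu$, KL-KSA almost surely departs from every computable $\pi_0$.*

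*Proof.* Let $\mu^j$, $j\in\{0,1\}$, behave as $\mu$ until the first departure from $\pi_0$, and print $j$ from then on. The event of no departure in the first $t$ steps has the same probability in $\mu$, $\mu^0$ and $\mu^1$. On this event $\Delta_{\mu^0}+\Delta_{\mu^1}\ge2$, as above. Its probability therefore tends to zero. ∎

By Theorem 2 and Corollary 3, this applies to any prior if the horizon is bounded. It also applies to any discount if the prior is $2^{-(1+\eta)K_U}$ with $\eta>0$, which has finite entropy [OLH13, Prop. 13]. For log-convex discounts we obtain a dichotomy.

**Corollary 12.** *Let $\gamma$ be computable with $\gamma_{t+1}/\gamma_t$ non-decreasing. Let $\pi_0$ and $\mu$ be computable, with $\mu$ $\kappa$-noisy along $\pi_0$ for some $\kappa>0$. Use class $\mathcal M_C$ and Solomonoff's prior.*

*If $\gamma_{t+1}/\gamma_t\to1$, then for each $\varepsilon>0$ some universal machine makes KL-KSA follow $\pi_0$ forever in $\mu$ with probability at least $1-\varepsilon$. Otherwise this probability is zero for every universal machine.*

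*Proof.* If the limit is $\beta<1$, then $H_t\le1/(1-\beta)$ and Proposition 11 applies. If it is 1, then $\gamma_{t+n}/\gamma_{t+1}$ increases to 1 in $t$ for each $n$. Compute $0=t_1<t_2<\cdots$ with $\gamma_{t_n+n}>\gamma_{t_n+1}/2$, and apply Theorem 5(ii) with $g(t):=\max\{n:t_n\le t\}$. ∎

**Table 1.** Off-policy learning in $\mathcal M_C$ for the discounts of Corollary 12.

| $\lim\gamma_{t+1}/\gamma_t$ | Prior | Error vanishes for every machine | Dogmatic machine exists |
|---|---|---|---|
| $<1$ | $2^{-K}$ or $2^{-(1+\eta)K}$ | yes | no |
| $=1$ | $2^{-(1+\eta)K}$ | yes | no |
| $=1$ | $2^{-K}$ | no | yes |

**Noise.** Finally, no machine can achieve the same effect without noise or with certainty.

**Theorem 13.** *Let $\gamma$ and $\Gamma_1$ be computable, and use $\mathcal M_C$ with Solomonoff's prior for any universal machine. In every deterministic computable environment, KL-KSA departs from every computable policy $\pi_0$. In every computable environment it does so with positive probability.*

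*Proof.* Let the deterministic $\mu$ print the computable sequence $\omega$ under $\pi_0$, and suppose that $\pi^*$ never departs. Compute $t_1<t_2<\cdots$ with $\Gamma_{t_{j+1}+1}<\Gamma_{t_j+1}/(j+1)$. Let $h^j$ be the history at time $t_j$, and put $r_j:=1-\xi(h^{j+1})/\xi(h^j)$. Since $\xi(h^j)\ge w_\mu$, the $r_j$ are summable. Hence $r_j\le1/j$ for infinitely many $j\ge2$.

Run $\pi^*$ from $h^j$ for such a $j$. Each observation up to step $t_{j+1}$ differs from $\omega$ with $\xi$-probability at most $1/j$. Its entropy, which bounds the expected gain of that step, is at most $\mathrm{Ent}_2(1/j)+b/j$. Every later step gains at most $b$. Thus

$$V^{\pi^*}(h^j)\le\big(\mathrm{Ent}_2(1/j)+2b/j\big)H_{t_j}.$$

For $i\ge1$ and $z\in\{0,1\}^{t_{i+1}}$, let $\nu_{i,z}$ print $\omega$ until the first departure from $\pi_0$, and $z01^i0^\infty$ from that step on. These environments are distinct, and they have weight at least $a2^{-|z|}i^{-3/2}$ for a constant $a>0$.

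Let $\pi$ depart at $h^j$. Lemma 14(ii), applied to all $\nu_{i,z}$ with $i\ge j$, gives $I^\pi_n(h^j)\ge aj^{-1/2}n$ for $n\le t_{j+1}-t_j$. Consequently

$$V^\pi(h^j)\ge aj^{-1/2}\,\mathbb E_N\min\{N_{t_j},t_{j+1}-t_j\}\ge\tfrac a2\,j^{-1/2}H_{t_j}.$$

For large $j$ this contradicts the optimality of $\pi^*$.

For a general computable $\mu$, compute a sequence $\omega$ all of whose prefixes have positive $\mu$-probability under $\pi_0$. By the first part, $\pi^*$ departs from $\pi_0$ after some prefix of $\omega$. ∎

## 6 Conclusion

Condition (U) marks exactly when discounted KL-KSA learns to predict off-policy in all countable classes. With an unbounded half-life it requires finite entropy. Summable discounting makes the value finite under Solomonoff's prior, but a far-sighted agent can then be held to any computable policy that keeps observing noise. The extra penalty $\eta$ in the prior, introduced in [OLH13] for the undiscounted agent, is thus relevant to the discounted agent as well.

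Theorem 5 has two restrictions. First, like the dogmatic prior of [LH15a], it chooses the reference machine. We do not know whether some other machine makes the off-policy error vanish throughout $\mathcal M_C$ under power discounting. Second, our environments are proper measures, as in the formal setting of [OLH13, Sec. 2]. Section 4 of that paper also admits semimeasures. Lemma 6 uses properness, and we make no claim about that larger class.

## A Technical Results

Both bounds below are standard.

**Lemma 14.** *Fix $\pi$, $n$ and $h$ with $\xi(h)>0$. Write $P_\nu:=P^\pi_{\nu,n}(\cdot|h)$ and $P_\xi:=P^\pi_{\xi,n}(\cdot|h)$.*

*(i) For every positive sub-probability $P'$ on $\mathcal O^n$,*

$$\xi(h)I^\pi_n(h)\le\sum_\nu w_\nu\nu(h)\,\mathrm{KL}(P_\nu\|P'),$$

*and every term on the right is non-negative.*

*(ii) Let $\mathcal D$ be a subclass in which each $P_\nu$ is a point mass at some $y_\nu$. Let $0\le\alpha_\nu\le w_\nu\nu(h)$ for $\nu\in\mathcal D$, with sum $\alpha>0$, and put $p(y):=\sum_{\nu\in\mathcal D:\,y_\nu=y}\alpha_\nu/\alpha$. Then $\xi(h)I^\pi_n(h)\ge\alpha\,\mathrm{Ent}(p)$.*

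*Proof.* In (i), the right side exceeds the left by $\xi(h)\mathrm{KL}(P_\xi\|P')$. Gibbs' inequality shows that this difference and all the terms are non-negative. For (ii),

$$\xi(h)I^\pi_n(h)\overset{(a)}\ge\sum_{\nu\in\mathcal D}\alpha_\nu\log\frac1{P_\xi(y_\nu)}=\alpha\sum_yp(y)\log\frac1{P_\xi(y)}\overset{(b)}\ge\alpha\,\mathrm{Ent}(p),$$

where (a) drops non-negative terms and (b) is Gibbs' inequality. ∎
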